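\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\def\bbeta{{\bm\beta}}
\def\bdelta{{\bm\delta}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}

\begin{document}

\title{\large\bf A Short Proof of Consistency and Asymptotic Normality for
Dynamic Panel Probit Models with Large Individual Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a binary panel with two periods and widely dispersed individual effects,
state dependence can be estimated from the individuals who change state.
Gao, Bergsma and Yao constructed such an estimator for the probit model and
showed it to be consistent and asymptotically normal. We give a short proof of
their theorem. Conditioning on the errors reduces the analysis of the model to
one inequality, and the limit law is then read off from the sign of one sum of
bounded variables. The proof needs less smoothness than the original and allows
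a wider range of scales for the individual effects. Their identifiability
theorem is also obtained in a few lines.
\end{abstract}

\noindent{\bf Key Words:} Asymptotic normality; Dynamic probit regression;
Identifiability; Panel data.

\section{Introduction}

Persistence in a binary panel may be due to lasting differences between
individuals or to an effect of the past state on the present one. A dynamic
probit model allows for both. With $n$ independent individuals and two periods,
it takes the form
\begin{equation}\label{model}
d_{i1}=I(\tau_i+\bx_{i1}'\bbeta+\epsilon_{i1}>0),\qquad
d_{i2}=I(\tau_i+\gamma d_{i1}+\bx_{i2}'\bbeta+\epsilon_{i2}>0).
\end{equation}
The responses $d_{it}$ and the covariates $\bx_{it}\in\mathbb R^k$ are observed.
The individual effect $\tau_i$ and the $N(0,1)$ errors $\epsilon_{i1}$,
$\epsilon_{i2}$ are unobserved and mutually independent. Interest centres on
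$\gamma$, which measures state dependence.

Heckman (1978) used the frequencies of response patterns to test for state
dependence. For static models with logistic errors, the $\tau_i$ can be removed
by conditioning; see Chamberlain (1980). Gao, Bergsma and Yao (2014), hereafter
GBY, found that with normal errors the distribution of $\tau_i$ drops out of the
odds of the pattern $(1,0)$ against $(0,1)$ as its scale tends to infinity.
Their main result, Theorem 1, gives the consistency and asymptotic normality of
the resulting estimator of $\gamma$. Their proof, the only one known to us, rests
on four lemmas: a truncation argument for the two pattern probabilities, an
integration by parts for their limits, a bivariate central limit theorem for the
two counts, and a second expansion to recentre the counts. The delta method is
then applied twice.

The proof in this paper has two steps. First, given the errors, an individual
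changes state in a given direction exactly when $\tau_i$ lies in a certain
interval. The probability of that interval is nearly proportional to its length.
One inequality expressing this gives the limiting odds, their closed form and the
rate of convergence, with no truncation. Second, the estimator falls below a
given value exactly when one linear combination of the counts is non-negative.
Only the mean and variance of that combination are needed, so the joint limit
law and the delta method can both be dropped.

Both steps have precedents. Aristodemou (2021) and Chesher, Rosen and Zhang
(2024, Section 5.1) derive bounds on the parameters from the condition on the
errors under which some value of $\tau_i$ is compatible with the observed
pattern. This is the condition that our interval be non-empty, whereas we use its
length. Replacing a ratio by a linear combination is the device of Fieller (1954),
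and obtaining a limit law from the sign of a monotone estimating function follows
Huber (1964).

Section 2 states the results. Section 3 shows that a positivity condition which
GBY use tacitly cannot be omitted. The proofs are in the Appendix and use no
result of GBY.

\section{Estimation methods}

Throughout, $\gamma$, $\mu_\tau$ and $h$ below are fixed while $\sigma_\tau$
grows. The first condition is that of GBY. The second is needed only for
asymptotic normality, and holds whenever $h$ has a continuous derivative.
\begin{quote}
\begin{description}
\item[C1] The variables $(\tau_i-\mu_\tau)/\sigma_\tau$ have mean 0, variance 1
and a common density $h$ which is continuous at 0.
\item[C2] $h(t)=h(0)+O(|t|)$ as $t\to0$.
\end{description}
\end{quote}
We write $\Phi$ and $\phi$ for the $N(0,1)$ distribution function and density,
and put
\[
G(t)=e^{-t^2/4}-\sqrt\pi\,t\,\Phi(-t/\sqrt2).
\]
Then $G'(t)=-\sqrt\pi\,\Phi(-t/\sqrt2)<0$, $G(-\infty)=\infty$, $G(0)=1$ and
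$G(\infty)=0$. Thus $G$ is a decreasing bijection from $\mathbb R$ onto
$(0,\infty)$.

\subsection{Estimation of $\gamma$ without covariates}

Let $\bbeta=0$, and define
\[
p=P\{d_{i1}=1,\,d_{i2}=0\},\qquad q=P\{d_{i1}=0,\,d_{i2}=1\}.
\]
Both are positive, since the errors have full support.

\vskip1em
{\bf Proposition 1.} Let C1 hold. As $\sigma_\tau\to\infty$,
\[
\sigma_\tau\,p=\frac{h(0)}{\sqrt\pi}\,G(\gamma)+o(1),\qquad
\sigma_\tau\,q=\frac{h(0)}{\sqrt\pi}+o(1).
\]
If C2 also holds, both remainders are $O(1/\sigma_\tau)$.
\vskip1em

Hence $p/q\to G(\gamma)$ when $h(0)>0$. Let $A$ and $B$ be the numbers of
individuals with the patterns $(1,0)$ and $(0,1)$ respectively. The estimator of
GBY, its norming factor and its asymptotic variance are
\[
\widehat\gamma=G^{-1}(A/B),\qquad \kappa_n=\sqrt B,\qquad
\sigma^2=\frac{G(\gamma)+G^2(\gamma)}{[G'(\gamma)]^2}.
\]
When $AB=0$, $\widehat\gamma$ may be given any real value.

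\vskip1em
{\bf Theorem 1.} Let C1 hold with $h(0)>0$.

(i) For every $\eta>0$,
$\lim_{\sigma_\tau\to\infty}\lim_{n\to\infty}
P\{|\widehat\gamma-\gamma|\ge\eta\}=0$.

(ii) Suppose also that C2 holds, and that $\sigma_\tau/n\to0$ and
$\sigma_\tau^3/n\to\infty$ as $n\to\infty$. Then
$P\{\kappa_n(\widehat\gamma-\gamma)\le x\}\to\Phi(x/\sigma)$ for every real $x$.
\vskip1em

{\bf Remark 1.} (i) Theorem 1 of GBY consists of part (i) and the case of
part (ii) in which $h'$ is continuous and $\sigma_\tau=a\sqrt n$ for a constant
$a>0$.

(ii) GBY do not list the condition $h(0)>0$, but their proof divides by $h(0)$.
Section 3 shows that both parts of their theorem are false without it.

\subsection{Simultaneous identification of $\gamma$ and $\bbeta$}

Number the individuals who change state as $1,\ldots,m$, and put
$\bz_i=\bx_{i2}-\bx_{i1}$. In the presence of covariates, GBY fit the binary
regression in which individual $i$ has the pattern $(1,0)$ with probability
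\begin{equation}\label{theta}
\theta_i=\frac{G(\gamma+\bz_i'\bbeta)}{G(\gamma+\bz_i'\bbeta)+G(-\bz_i'\bbeta)},
\qquad i=1,\ldots,m.
\end{equation}
They prove the next two statements by implicit differentiation of a system of
equations and by a determinant calculation. Both follow from monotonicity alone.

\vskip1em
{\bf Theorem 2.} Suppose that $\bz_1,\ldots,\bz_m$ span $\mathbb R^k$, and that
$\bz_j=\sum_{l=1}^k a_l\bz_{s_l}$ for some $j,s_1,\ldots,s_k\in\{1,\ldots,m\}$
and some $a_1,\ldots,a_k\le0$. Then the probabilities (\ref{theta}) determine
$(\gamma,\bbeta)$.

\vskip1em
{\bf Corollary.} Under the same conditions, the matrix with rows $(1,\bz_i')$,
$i=1,\ldots,m$, has rank $k+1$.

\section{An example}

This section concerns the case $h(0)=0$ and is not used in the proofs. Take
$\bbeta=0$, $\mu_\tau=0$ and $h(t)=c\,t^2e^{-3t^2/2}$, where $c$ is the
normalising constant. This density is smooth and satisfies C1 and C2.

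If $\sigma_\tau=a\sqrt n$, Proposition 1 gives $q=O(1/n)$. So
$P\{\kappa_n=0\}=(1-q)^n$ stays away from zero, and
$\kappa_n(\widehat\gamma-\gamma)$ has no normal limit. The same reasoning applies
to every continuously differentiable $h$ with $h(0)=0$.

Consistency fails too. Given $\tau_i=x$, the pattern $(1,0)$ has probability
$w_\gamma(x)=\Phi(x)\Phi(-x-\gamma)$. Put $J(\gamma)=\int x^2w_\gamma(x)\,dx$. By
monotone convergence, $\sigma_\tau^3p\to cJ(\gamma)$ and
$\sigma_\tau^3q\to cJ(0)$. The function $w_\gamma$ is symmetric about
$-\gamma/2$, and its integral is $G(\gamma)/\sqrt\pi$ by Fubini's theorem and
(\ref{length}) below. Hence $J(\gamma)\ge\gamma^2G(\gamma)/(4\sqrt\pi)$. When
$\gamma^2>4\sqrt\pi J(0)$, the limit of $p/q$ therefore exceeds $G(\gamma)$, and
the iterated limit in Theorem 1(i) equals 1 for all small $\eta$.

\section*{Appendix}

{\bf Proof of Proposition 1.} Write $s=\sigma_\tau$ and $y^+=\max(y,0)$, and let
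$H$ be the distribution function of $h$. The pattern $(1,0)$ occurs exactly when
$U<\tau_i-\mu_\tau\le V$, where $U=-\epsilon_{i1}-\mu_\tau$ and
$V=-\epsilon_{i2}-\gamma-\mu_\tau$. Conditioning on the errors gives
\[
p=E\big[\{H(V/s)-H(U/s)\}^+\big].
\]
Define $\rho$ by $H(t)=H(0)+h(0)t+t\rho(t)$ and $\rho(0)=0$. By C1, $\rho(t)\to0$
as $t\to0$. Also $|\rho(t)|\le h(0)+1/|t|$, so $\rho$ is bounded. Since
$|y^+-z^+|\le|y-z|$,
\begin{equation}\label{key}
\big|\,sp-h(0)E[(V-U)^+]\,\big|\le E|U\rho(U/s)|+E|V\rho(V/s)|.
\end{equation}
The right side tends to 0 by dominated convergence. Under C2 the bounded function
$\rho$ is $O(|t|)$ near 0, so $|\rho(t)|\le C|t|$ for some $C$ and all $t$. The
right side is then at most $C\,E(U^2+V^2)/s$. As $V-U\sim N(-\gamma,2)$,
\begin{equation}\label{length}
\begin{aligned}
E[(V-U)^+]&=\int_{\gamma/\sqrt2}^\infty(\sqrt2\,z-\gamma)\phi(z)\,dz\\
&=\sqrt2\,\phi(\gamma/\sqrt2)-\gamma\Phi(-\gamma/\sqrt2)=G(\gamma)/\sqrt\pi .
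\end{aligned}
\end{equation}
This proves the claims about $p$. The pattern $(0,1)$ is the event
$-\epsilon_{i2}<\tau_i\le-\epsilon_{i1}$. Exchanging the two errors shows that
$q$ is the value of $p$ at $\gamma=0$, which gives the claims about $q$.
\hfill$\Box$

\vskip1em
{\bf Proof of Theorem 1.} (i) By Proposition 1, for all large $\sigma_\tau$ the
ratio $p/q$ lies strictly between $G(\gamma+\eta)$ and $G(\gamma-\eta)$. For each
such $\sigma_\tau$, the law of large numbers shows that $A/B$ does too, with
probability tending to 1. So the inner limit is 0.

(ii) Put $\lambda_n=nq$. By Proposition 1, $np$ and $\lambda_n$ are both of exact
order $n/\sigma_\tau\to\infty$, and
\begin{equation}\label{bias}
\sqrt{\lambda_n}\,\{p/q-G(\gamma)\}=O\big(\sqrt{n/\sigma_\tau^3}\,\big)\to0.
\end{equation}
Fix $x$, and let $g_n=G(\gamma+x/\sqrt{\lambda_n})$ and $S_n=A-g_nB$. The event
$AB=0$ has probability at most $e^{-np}+e^{-nq}\to0$. Outside it, because $G$ is
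decreasing,
\begin{equation}\label{sign}
\sqrt{\lambda_n}\,(\widehat\gamma-\gamma)\le x
\quad\Longleftrightarrow\quad S_n\ge0.
\end{equation}
Now $S_n$ is a sum of $n$ independent terms, each equal to $1$ with probability
$p$, to $-g_n$ with probability $q$, and to 0 otherwise. By (\ref{bias}),
\begin{align*}
E(S_n)/\sqrt{\lambda_n}&=\sqrt{\lambda_n}\,(p/q-g_n)\;\to\;x\,|G'(\gamma)|,\\
{\rm Var}(S_n)/\lambda_n&=p/q+g_n^2-q\,(p/q-g_n)^2\;\to\;G(\gamma)+G^2(\gamma).
\end{align*}
The terms are uniformly bounded and $v_n={\rm Var}(S_n)\to\infty$, so the central
limit theorem applies. (Each centred term has third absolute moment $O(v_n/n)$,
so the standardised sum has characteristic function
$\{1-u^2/(2n)+O(n^{-1}v_n^{-1/2})\}^n\to e^{-u^2/2}$.) Therefore
$P\{S_n\ge0\}\to\Phi(x/\sigma)$. As $x$ was arbitrary, (\ref{sign}) shows that
$\sqrt{\lambda_n}\,(\widehat\gamma-\gamma)$ converges in distribution to
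$N(0,\sigma^2)$.

Finally, $\kappa_n^2/\lambda_n=B/\lambda_n$ has mean 1 and variance at most
$1/\lambda_n$, so it tends to 1 in probability. By Slutsky's lemma,
$\sqrt{\lambda_n}$ may be replaced by $\kappa_n$. \hfill$\Box$

\vskip1em
{\bf Proof of Theorem 2.} We have
$\theta_i/(1-\theta_i)=R(\gamma,\bz_i'\bbeta)$, where
$R(\gamma,u)=G(\gamma+u)/G(-u)$ is strictly decreasing in each argument. Suppose
that $R(\gamma,\bz_i'\bbeta)=R(\tilde\gamma,\bz_i'\tilde\bbeta)$ for all $i$,
with $\gamma\le\tilde\gamma$, and put $\bdelta=\bbeta-\tilde\bbeta$. If
$\gamma<\tilde\gamma$, then $\bz_i'\bdelta>0$ for all $i$, which gives the
contradiction
\[
0<\bz_j'\bdelta=\sum_{l=1}^k a_l\,\bz_{s_l}'\bdelta\le0.
\]
So $\gamma=\tilde\gamma$. Then $\bz_i'\bdelta=0$ for all $i$, and $\bdelta=0$
because the $\bz_i$ span $\mathbb R^k$. \hfill$\Box$

\vskip1em
{\bf Proof of Corollary.} The same argument with $R(\gamma,u)=-\gamma-u$ shows
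that the linear map $(\gamma,\bbeta)\mapsto(\gamma+\bz_i'\bbeta)_{i\le m}$ is
injective. \hfill$\Box$

\section*{References}
\begin{description}

\item Aristodemou, E. (2021). Semiparametric identification in panel data
discrete response models. {\sl Journal of Econometrics}, 220, 253--271.

\item Chamberlain, G. (1980). Analysis of covariance with qualitative data.
{\sl Review of Economic Studies}, 47, 225--238.

\item Chesher, A., Rosen, A. M. and Zhang, Y. (2024). Robust analysis of short
panels. arXiv:2401.06611.

\item Fieller, E. C. (1954). Some problems in interval estimation.
{\sl Journal of the Royal Statistical Society, Series B}, 16, 175--185.

\item Gao, W., Bergsma, W. and Yao, Q. (2014). Estimation for dynamic and static
panel probit models with large individual effects. arXiv:1409.7776. (All
comparisons above are with this version.)

\item Heckman, J. (1978). Simple statistical models for discrete panel data
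developed and applied to test the hypothesis of true state dependence against the
hypothesis of spurious state dependence. {\sl Annales de l'INSEE}, 30/31,
227--269.

\item Huber, P. J. (1964). Robust estimation of a location parameter.
{\sl Annals of Mathematical Statistics}, 35, 73--101.

\end{description}
\end{document}
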